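# Limits of value set iteration and of all monotone schemes for two-player Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value set iteration was proposed as a way to remove the factor $1/(1-\gamma)$ from the running time of value iteration. We study this goal for two-player games and for all *monotone schemes*: computations built from maxima, minima and arbitrary nondecreasing binary operations, on a possibly random schedule that does not depend on the rewards. For every $k\ge4$ we give a deterministic turn-based game with $N=O(k^5\log k)$ states. On this game, for every discount factor $\gamma$, a monotone scheme of size at most $2^k$ and depth $t$ has worst-case error at least $\gamma^{t+2}/(64k(1-\gamma^{t+1}))$ over rewards in $[0,1]$. For $\gamma\ge1/2$, rescaled value iteration comes within a polynomial factor of this error at depth $3t+4$. For large $k$ and $\gamma$ close enough to one, error 1 requires size $2^{N^{1/6}}$. We also prove that mean-payoff games with $\nu$ vertices and binary weights can require monotone Boolean circuits of size $2^{\nu^{1/10}}$. The bounds need two players, and they do not cover methods that evaluate reward-dependent policies.

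*Keywords:* Markov games; Robust Markov decision processes; Value iteration; Dynamic programming; Monotone circuits

## 1. Introduction

Consider a turn-based zero-sum Markov game $(X,A,B,P,R)$ with a set $X$ of $N$ states and finite action sets $A$ and $B$. At state $x$ the maximizer chooses $a\in A$ and the minimizer answers with $b\in B$. The maximizer receives $R(x,a,b)\in[0,1]$, and the next state is $y$ with probability $P^{ab}_{xy}$. The game is *deterministic* if these probabilities are all 0 or 1. If $B$ has one element, the model is a Markov decision process (MDP). In general it is also a robust MDP in which nature selects one of finitely many scenarios at each step (Iyengar, 2005).

Fix $\gamma\in(0,1)$ and write $H:=1/(1-\gamma)$. For $U:X\to\mathbb R$ define
$$
L(U)(x):=\max_{a\in A}\min_{b\in B}\Big(R(x,a,b)+\gamma\sum_{y\in X}P^{ab}_{xy}U(y)\Big).
$$
The value $V^*$ of the game is the unique fixed point of $L$, and both players have optimal stationary policies (Shapley, 1953). Value iteration (VI) sets $U_0=0$ and $U_{j+1}=L(U_j)$. It reaches accuracy $\epsilon$ in $O(H\log(H/\epsilon))$ iterations. The factor $H$ is exponential in the number of digits of $\gamma$, and VI incurs it already on very small MDPs (Littman, Dean, & Kaelbling, 1995).

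Chang (2014) introduced value set iteration (VSI) with the aim of overcoming this factor, and later extended it to games (Chang, 2017). Before each backup, VSI combines the iterate with the exact values of a set of policies, which may be sampled at random. Since these values account for the whole infinite horizon, one may hope for a rate that does not deteriorate as $\gamma\to1$. Chang (2014) asks how to choose the sampling distribution and how VSI compares with VI under a fixed computational budget.

With sampled policies, every operation in VSI preserves order. The same holds for Gauss–Seidel and asynchronous sweeps, averaged and anchored iterations, multistep lookahead and log-sum-exp smoothing. We therefore ask whether *any* combination of order-preserving operations can remove the factor $H$. For deterministic MDPs the answer is yes (Lemma 1).

Earlier lower bounds do not settle this question for games. Those of Goyal and Grand-Clément (2023) and Lee and Ryu (2023) confine the iterates to a linear span and use more states than iterations. Those of Fijalkow, Gawrychowski, and Ohlmann (2020) concern iterations on universal graphs. Bounds for pure dynamic programming (Jerrum & Snir, 1982) and input-convex networks (Hertrich & Loho, 2024) do not allow maxima and minima together.

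Nor can the obstacle be the difficulty of the games themselves. Recent preprints give quasi-polynomial algorithms for turn-based stochastic games (OpenAI, 2026; Soleymani & Farina, 2026). For deterministic discounted games, Lu, Xiao, and Fang (2026, Theorem 2) state a polynomial operation count that is uniform in $\gamma$.

In this paper we answer the question negatively, already for deterministic games. On a game with $O(k^5\log k)$ states, a monotone scheme of size at most $2^k$ and error $\epsilon$ must have depth $t$ with
$$
t+1\ \ge\ \frac{\ln\big(1+\gamma/(64k\epsilon)\big)}{\ln(1/\gamma)} \tag{1}
$$
(Theorem 7). Rescaled VI nearly matches this bound (Lemma 2). Thus a number of states polylogarithmic in $H$ forces $\Omega(H/\log H)$ operations at error 1, and no reward-independent sampling distribution rescues VSI (Corollaries 8 and 9). The same argument gives a monotone Boolean circuit lower bound for mean-payoff games (Theorem 10). We know of no earlier bound of the form $2^{N^c}$ for either class of games that covers all monotone computations.

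Our schemes are the monotone real circuits of Pudlák (1997), with maxima and minima of any arity. The proof follows the top-down method of Karchmer and Wigderson (1990) and Raz and McKenzie (1999). Deleting exceptional inputs node by node comes from the lifting theorems of Garg, Göös, Kamath, and Sokolov (2018) and Lovett, Meka, Mertz, Pitassi, and Zhang (2022).

The new ingredient is a counter stored as the difference of two random potentials, one for each player. The potentials enter the rewards by shaping (Ng, Harada, & Russell, 1999), and each is read at an address chosen by the opponent. This allows the counter to have an arbitrarily large range at no cost in the number of states.

## 2. Monotone schemes

### 2.1. General framework

A *monotone scheme* of *size* $S$ is a list of nodes $1,\dots,S$. Each node holds a real number of one of three kinds:

1. an input or a constant;
2. the maximum or the minimum of a nonempty set of earlier nodes;
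3. $\theta(y,z)$, where $y,z$ are earlier nodes and $\theta:\mathbb R^2\to\mathbb R$ is any function nondecreasing in each argument.

Nodes of the first kind have depth 0. Any other node has depth one more than its deepest argument. The output is node $S$, and its depth is the *depth* of the scheme.

For a discounted game the inputs are the numbers $R(x,a,b)$. The scheme, including its functions $\theta$, may depend in any way on $X,A,B,P,\gamma$ and the target accuracy. It may be random, with a distribution that does not depend on $R$. Bounds on size and depth then apply to every realization. The scheme has *error at most $\epsilon$ at state $o$* if, for every $R$ with entries in $[0,1]$, its output is within $\epsilon$ of $V^*(o)$ with probability at least $2/3$.

For a maximizer's policy $\pi:X\to A$, let $V^\pi$ be its value against a best reply. Define $V^\rho$ likewise for a minimizer's policy $\rho:X\times A\to B$. We use the following two-sided form of VSI. It reduces to the iteration of Chang (2014) when $|B|=1$ and every $\Delta'_j$ is empty.

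**Value set iteration for games**

1. **Initialization:** Set $V_0=0$. Draw sets $\Delta_j$ of maximizer's policies and $\Delta'_j$ of minimizer's policies, $0\le j<J$, from any joint distribution that does not depend on $R$.
2. **Loop:** For $j=0,\dots,J-1$, omitting terms with empty index sets, compute
$$
V_{j+1}=L\Big(\min\Big\{\max\big\{V_j,\max_{\pi\in\Delta_j}V^\pi\big\},\ \min_{\rho\in\Delta_j'}V^\rho\Big\}\Big).
$$

The first lemma places VSI in the framework. It also shows that one-player deterministic problems have small exact schemes for every $\gamma$.

**Lemma 1.** *Consider a deterministic game with $N\ge2$ and $|A|,|B|\le N$. For a fixed policy of either player, its value function is computed exactly with size $O(N^4)$ and depth $O(\log N)$. Consequently, $J\ge1$ iterations of VSI using at most $M$ policies in total form a monotone scheme of size $O((J+M)N^4)$ and depth $5J+O(\log N)$.*

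**Proof.** Fix $\pi$. Let $W_p(x,y)$ be the least discounted reward of a $p$-step path from $x$ to $y$ allowed by $\pi$. Which paths exist does not depend on $R$, and we omit terms for which there is no path. Each $W_1(x,y)$ is a minimum of inputs. For $2\le p\le N$,
$$
W_p(x,y)=\min_z\big(W_{\lceil p/2\rceil}(x,z)+\gamma^{\lceil p/2\rceil}W_{\lfloor p/2\rfloor}(z,y)\big).
$$
Under a stationary best reply, the play is on a cycle after $N$ steps. Hence
$$
V^\pi(x)=\min_{y\in X,\ 1\le c\le N}\Big(W_N(x,y)+\frac{\gamma^N}{1-\gamma^c}W_c(y,y)\Big).
$$
For a policy $\rho$, replace minima by maxima. All policies can be evaluated in parallel. Each iteration then adds $O(N^3)$ nodes in five levels: two to combine the value functions and three to apply $L$. ∎

The next lemma gives the benchmark for our lower bound. It is a discounted form of the estimate of Zwick and Paterson (1996).

**Lemma 2.** *In a deterministic game, for $J\ge1$ and $x\in X$,*
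$$
\Big|\frac{U_J(x)}{1-\gamma^J}-V^*(x)\Big|\le\frac{N\gamma^{J-1}}{1-\gamma^J}.
$$
*The estimate $U_J(x)/(1-\gamma^J)$ is computed by a monotone scheme of size $O(JN|A||B|)$ and depth at most $3J+1$.*

**Proof.** Fix an optimal policy of the maximizer. Every transition $x\to y$ that it allows, with reward $r$, satisfies $V^*(x)\le r+\gamma V^*(y)$. We claim that an allowed path from $x$ with $J\ge0$ steps and at most $p+1$ distinct states earns at least
$$
(1-\gamma^J)V^*(x)-p\gamma^{J-1}.
$$

Use induction on $p$. Let $i$ be the last time at which the path is at $x$. By telescoping, the first $i$ steps earn at least $(1-\gamma^i)V^*(x)$. This proves the claim if $i=J$, which includes the case $p=0$.

Otherwise the next step earns some $r$ and leads to some $y$. The remaining $j=J-i-1$ steps visit at most $p$ states. Discounted to time $i$, the rest of the path therefore earns at least
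$$
\begin{aligned}
r+\gamma(1-\gamma^j)V^*(y)-(p-1)\gamma^j
&\ge(1-\gamma^{j+1})V^*(x)+\gamma^j\big(r-(1-\gamma)V^*(x)\big)-(p-1)\gamma^j\\
&\ge(1-\gamma^{j+1})V^*(x)-p\gamma^j,
\end{aligned}
$$
because $r$ and $(1-\gamma)V^*(x)$ lie in $[0,1]$. Multiplying by $\gamma^i$ and adding the first part proves the claim.

Since $U_J$ is the value of the $J$-stage game, $U_J(x)\ge(1-\gamma^J)V^*(x)-N\gamma^{J-1}$. An optimal policy of the minimizer gives the opposite bound in the same way. Each backup takes three levels, and the rescaling takes one. ∎

### 2.2. Two families that small schemes cannot separate

From now on fix an integer $k\ge4$ and put
$$
n:=20k^2,\qquad m:=\lceil400k\ln k\rceil .
$$
Since $\ln k\le k/2$, we have $16nm\le64160k^4\le k^{12}$. Therefore
$$
\frac{4k\ln(16nm)}{m}\le\frac18,\qquad \sqrt{\frac{k\ln4}{2n}}\le\frac18. \tag{2}
$$

Write $[n]=\{1,\dots,n\}$ and call its elements *sites*. Let $q$ be any positive integer. We introduce two product sets.

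- The set $\Xi$ consists of all $\xi=(\sigma,\phi)$ with $\sigma_u\in[m]$ and $\phi_{uv}\in[q]$ for $u,v\in[n]$. *Block* $u$ of $\xi$ is $(\sigma_u,\phi_{u1},\dots,\phi_{un})$.
- The set $Z$ consists of all $\zeta=(\tau,\psi)$ with $\tau_{ui}\in[n]$ and $\psi_{ui}\in[q]$ for $u\in[n]$, $i\in[m]$. *Cell* $(u,i)$ of $\zeta$ is $(\tau_{ui},\psi_{ui})$.

Later, $\sigma$ and $\tau$ will be policies of the two players, and $\phi$ and $\psi$ their potentials. A pair $(\xi,\zeta)$ assigns to each site a successor and a counter:
$$
s(u):=\tau_{u\sigma_u},\qquad D(u):=\phi_{u,s(u)}-\psi_{u\sigma_u}.
$$
Both are determined by block $u$ of $\xi$ and cell $(u,\sigma_u)$ of $\zeta$.

Fix $t\ge0$ and integers
$$
0=d_0\le d_1\le\dots\le d_{t+1}\le\frac q{8k}. \tag{3}
$$
For $r\le t+1$, call $(\xi,\zeta)$ *$r$-legal on* $I\subseteq[n]$ if there is a map $\lambda:I\cup s(I)\to\{0,1,\dots\}$ such that
$$
\lambda(u)\le r,\qquad\lambda(s(u))=\lambda(u)+1,\qquad D(u)=d_{\lambda(u)}\qquad\text{for all }u\in I.
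$$
Legality passes to subsets of $I$ and to larger $r$. Every pair is $(-1)$-legal on the empty set. No pair is legal on all of $[n]$, because $s$ has a cycle. The proof will show that a small scheme keeps track of too few sites to find a cycle, and that each level advances $\lambda$ by at most one.

We need two standard tools. For a random variable $Y$ in a finite set $\Omega$, let $\operatorname{def}(Y):=\ln|\Omega|-\operatorname{Ent}(Y)$, where $\operatorname{Ent}$ is Shannon entropy with natural logarithms. This is the relative entropy of $Y$ from the uniform distribution. By Pinsker's inequality, $Y$ is within total variation distance $\sqrt{\operatorname{def}(Y)/2}$ of uniform. The first tool is a form of Shearer's inequality (Chung, Graham, Frankl, & Shearer, 1986).

**Lemma 3.** *Let $Y$ take values in a finite product $\prod_c\Omega_c$. Let $C$ be a random set of coordinates that contains each coordinate with probability at most $p$. Then $E_C[\operatorname{def}(Y_C)]\le p\operatorname{def}(Y)$, where $Y_C$ denotes the projection on the fixed set $C$.*

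**Proof.** Order the coordinates and put $\delta_c:=\ln|\Omega_c|-\operatorname{Ent}(Y_c\mid Y_{c'},\,c'<c)\ge0$. The chain rule gives $\sum_c\delta_c=\operatorname{def}(Y)$. It also gives $\operatorname{def}(Y_C)\le\sum_{c\in C}\delta_c$, because conditioning does not increase entropy. Now average over $C$. ∎

The *density* of a subset of a finite set is its probability under the uniform distribution. If its members agree on specified blocks or cells, its *relative density* is its density among all elements having those common values.

Call $\mathcal P\subseteq\Xi$ *$I$-spread* if the following hold:

- $|I|\le k$, and the members of $\mathcal P$ agree on the blocks in $I$;
- the relative density of $\mathcal P$ is at least $4^{-k}$;
- for each $u\notin I$ and $i\in[m]$, at most a fraction $4/m$ of its members have $\sigma_u=i$.

The second tool is the usual density-restoring argument (Göös, Pitassi, & Watson, 2017).

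**Lemma 4.** *Every subset of $\Xi$ of density at least $4^{-k}$ contains an $I$-spread set for some $I$.*

**Proof.** Choose $I$ and values for its blocks so as to maximize $4^{-|I|}\mu$, where $\mu$ is the relative density of the part $\mathcal P$ of the subset having those values. The choice $I=\emptyset$ shows that the maximum is at least $4^{-k}$. Hence $|I|\le k$ and $\mu\ge4^{-k}$.

By maximality, fixing one more block multiplies the relative density by at most 4. So, in $\mathcal P$, each value of a block outside $I$ has at most four times its uniform probability. Summing over the values with $\sigma_u=i$ gives the last condition. ∎

A triple $(\mathcal P,\mathcal Q,I)$ is an *$r$-position* if:

- $\mathcal P\subseteq\Xi$ is $I$-spread;
- the members of $\mathcal Q\subseteq Z$ agree on the cells $(u,\sigma_u)$, $u\in I$, selected by the common blocks of $\mathcal P$, and $\mathcal Q$ has relative density at least $(16nm)^{-k}$;
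- the pairs in $\mathcal P\times\mathcal Q$ are $r$-legal on $I$.

All these pairs share the same $s$ and $D$ on $I$. The next lemma is the main step. It extends legality to a new small set of sites, even when that set depends on $\xi$. The range $q$ enters only through (3).

**Lemma 5.** *Let $(\mathcal P,\mathcal Q,I)$ be an $r$-position with $-1\le r\le t$. For each $\xi\in\mathcal P$, let $K(\xi)$ be a set of at most $2k$ sites. Then some $(\xi,\zeta)\in\mathcal P\times\mathcal Q$ is $(r+1)$-legal on $K(\xi)$.*

**Proof.** Let $\lambda$ certify legality on $I$, and put $F:=[n]\setminus I$. For $u\in F$ define the desired counter
$$
c_u:=\begin{cases}d_{\lambda(u)},&u\in s(I),\\0,&\text{otherwise.}\end{cases}
$$
At most $k$ of these numbers are nonzero, so $\sum_{u\in F}c_u\le q/8$ by (3).

Draw $\xi=(\sigma,\phi)$ uniformly from $\mathcal P$. Independently, draw $v=(v_u)_{u\in F}$ uniformly from $[n]^F$. Put
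$$
y:=\big(v_u,\ \phi_{uv_u}-c_u\big)_{u\in F}.
$$
Let $\mathcal E_\sigma\subseteq([n]\times[q])^F$ be the projection of $\mathcal Q$ on the cells $(u,\sigma_u)$, $u\in F$, and let $\mu_\sigma$ be its density. We show in three steps that $\Pr\{y\notin\mathcal E_\sigma\}\le3/8$.

*The projection is nearly everything.* Let $Y$ be a uniform member of $\mathcal Q$ with the fixed cells removed. Then $\operatorname{def}(Y)\le k\ln(16nm)$. The set $C=\{(u,\sigma_u):u\in F\}$ avoids the fixed cells and contains each other cell with probability at most $4/m$. Also,
$$
1-\mu_\sigma\le\ln(1/\mu_\sigma)\le\operatorname{def}(Y_C).
$$
Lemma 3 and (2) give $E[1-\mu_\sigma]\le1/8$.

*The selected potentials are nearly uniform.* The blocks of $\xi$ in $F$ jointly have deficiency at most $k\ln4$. By the chain rule, the deficiency of $(\phi_{uw})_{u\in F,w\in[n]}$ conditional on $\sigma$ is at most $k\ln 4$ on average. The vector $v$ is independent of $\xi$ and selects each entry $\phi_{uw}$ with probability $1/n$. By Lemma 3, the deficiency of $(\phi_{uv_u})_{u\in F}$ conditional on $(\sigma,v)$ is at most $(k\ln4)/n$ on average. By Pinsker's inequality, Jensen's inequality and (2), replacing this vector by an independent uniform member of $[q]^F$ changes $\Pr\{y\in\mathcal E_\sigma\}$ by at most $1/8$.

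*The shift loses little.* After this replacement and given $\sigma$, the probability of $y\in\mathcal E_\sigma$ is the density of those $(v_u,\psi_u)_{u\in F}\in\mathcal E_\sigma$ that satisfy $\psi_u+c_u\le q$ for all $u$. This density is at least
$$
\mu_\sigma-\sum_{u\in F}c_u/q\ \ge\ \mu_\sigma-1/8.
$$
The three steps together give the bound $3/8$.

Now write $K=K(\xi)$. Consider the event that the sites $v_u$, $u\in K\setminus I$, are distinct and lie outside $K\cup I\cup s(I)$. Since $v$ is independent of $\xi$, this event fails with probability at most
$$
\frac{\binom{2k}2+2k\cdot4k}{n}\le\frac12 .
$$
As $3/8+1/2<1$, there is an outcome $(\xi,v)$ for which the event holds and $y\in\mathcal E_\sigma$. Choose $\zeta\in\mathcal Q$ with projection $y$. For the pair $(\xi,\zeta)$ we have $s(u)=v_u$ and $D(u)=c_u$ on $F$, while $s$ and $D$ are unchanged on $I$.

Extend $\lambda$ by zero to the sites of $K$ outside $I\cup s(I)$. Then put $\lambda(v_u):=\lambda(u)+1$ for $u\in K\setminus I$. These last sites are distinct and new, so there is no conflict. The extended map certifies that the pair is $(r+1)$-legal on $I\cup K$. ∎

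We now apply Lemma 5 along a path from the output of a scheme toward its inputs. Suppose that an input vector is assigned to each $\xi\in\Xi$ and to each $\zeta\in Z$. Let $f_g(\xi)$ and $h_g(\zeta)$ be the resulting values at node $g$. The following theorem says that if legality orders the inputs, then a small and shallow scheme cannot separate the two families.

**Theorem 6.** *Consider a nonrandom monotone scheme of size $S\le2^k$ and depth at most $t$, and assume (3). Suppose that each input node $g$ has a set $K_g$ of at most two sites such that*
$$
f_g(\xi)\le h_g(\zeta)\quad\text{whenever $(\xi,\zeta)$ is $(t+1)$-legal on $K_g$.} \tag{4}
$$
*Then for any $\Xi_0\subseteq\Xi$ and $Z_0\subseteq Z$ of density at least $1/3$, there are $\xi\in\Xi_0$ and $\zeta\in Z_0$ with $f_S(\xi)\le h_S(\zeta)$.*

**Proof.** We first construct decreasing sequences $\Xi_g$ and $Z_g$, $g=1,\dots,S$.

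Let $\Xi_g$ consist of the $\xi\in\Xi_{g-1}$ that minimize $f_g$ over some spread subset of $\Xi_{g-1}$ containing them. For each such $\xi$, fix one such set $\mathcal P_g(\xi)$, together with a set $I_g(\xi)$ for which it is $I_g(\xi)$-spread. The set $\Xi_{g-1}\setminus\Xi_g$ has density below $4^{-k}$. Otherwise Lemma 4 would give a spread subset of it, and a minimizer of $f_g$ on that subset would belong to $\Xi_g$.

For $\zeta\in Z_{g-1}$ and a set $C$ of at most $k$ cells, put
$$
\mathcal Q_g(\zeta,C):=\{\zeta'\in Z_{g-1}:\ \zeta'_C=\zeta_C,\ h_g(\zeta')\le h_g(\zeta)\}.
$$
Let $Z_g$ consist of the $\zeta\in Z_{g-1}$ for which all these sets have relative density at least $(8nm)^{-k}$.

Fix $C$ and the values on $C$. All elements with these values that fail the test for $C$ lie in $\mathcal Q_g(\zeta,C)$, where $\zeta$ is a failing element with the largest $h_g$. They therefore have relative density below $(8nm)^{-k}$. There are at most $(2nm)^k$ choices of $C$, so $Z_{g-1}\setminus Z_g$ has density at most $4^{-k}$.

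It follows that $\Xi_S$ and $Z_S$ have density at least $1/3-2^{-k}>1/4$. In particular, $(\Xi_S,Z_S,\emptyset)$ is a $(-1)$-position.

Call a pair $(\xi,\zeta)\in\Xi_g\times Z_g$ an *$r$-witness for $g$* if it is $r$-legal on $I_g(\xi)$ and $f_g(\xi)>h_g(\zeta)$. Suppose that the conclusion of the theorem is false. Lemma 5, applied to $(\Xi_S,Z_S,\emptyset)$ with $K(\xi)=I_S(\xi)$, then gives a $0$-witness for $S$.

We claim that if $g$ has an $r$-witness with $r\le t$, then some argument of $g$ has an $(r+1)$-witness. Applying the claim $t+1$ times contradicts the depth bound.

Let $(\bar\xi,\bar\zeta)$ be the witness, with $\bar\xi=(\bar\sigma,\bar\phi)$, and put
$$
I:=I_g(\bar\xi),\qquad\mathcal P:=\mathcal P_g(\bar\xi),\qquad
\mathcal Q:=\mathcal Q_g\big(\bar\zeta,\{(u,\bar\sigma_u):u\in I\}\big).
$$
This is an $r$-position, and $\mathcal Q$ has relative density at least $(8nm)^{-k}$. For every $(\xi,\zeta)\in\mathcal P\times\mathcal Q$,
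$$
f_g(\xi)\ge f_g(\bar\xi)>h_g(\bar\zeta)\ge h_g(\zeta). \tag{5}
$$
Moreover, $\mathcal P\subseteq\Xi_{g'}$ and $\mathcal Q\subseteq Z_{g'}$ for every $g'<g$. We consider each kind of node.

*An input or a constant.* A constant contradicts (5). For an input, Lemma 5 with $K(\xi)=K_g$ gives a pair for which (4) contradicts (5). So this case does not occur.

*A binary node with arguments $g',g''$.* Apply Lemma 5 with $K(\xi)=I_{g'}(\xi)\cup I_{g''}(\xi)$. By (5) and monotonicity, the resulting pair satisfies $f_{g'}(\xi)>h_{g'}(\zeta)$ or $f_{g''}(\xi)>h_{g''}(\zeta)$. It is an $(r+1)$-witness for that argument.

*A maximum.* For each $\xi\in\mathcal P$, choose an argument $g'=g'(\xi)$ with $f_{g'}(\xi)=f_g(\xi)$. Apply Lemma 5 with $K(\xi)=I_{g'(\xi)}(\xi)$. The resulting pair satisfies
$$
f_{g'}(\xi)=f_g(\xi)>h_g(\zeta)\ge h_{g'}(\zeta),
$$
so it is an $(r+1)$-witness for $g'$.

*A minimum.* There are at most $2^k$ arguments. One of them, $g'$, attains the minimum on a subset $\mathcal Q'\subseteq\mathcal Q$ of relative density at least $(16nm)^{-k}$. Apply Lemma 5 to $(\mathcal P,\mathcal Q',I)$ with $K(\xi)=I_{g'}(\xi)$. The resulting pair satisfies
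$$
f_{g'}(\xi)\ge f_g(\xi)>h_g(\zeta)=h_{g'}(\zeta),
$$
so it is an $(r+1)$-witness for $g'$. This proves the claim. ∎

### 2.3. Discounted games

Define the deterministic game $G_k$ by
$$
A=[m],\qquad B=[n],\qquad X=\{o\}\cup\big([n]\times[m]\times[n]\big).
$$
The actions $(j,w)\in A\times B$ lead from $o$ to $(1,j,w)$, and from $(u,i,v)$ to $(v,j,w)$. The state thus records the last three moves. There are $N=n^2m+1=O(k^5\log k)$ states, and the transitions do not depend on $\gamma$.

The following is the main result.

**Theorem 7.** *Let $k\ge4$ and $\gamma\in(0,1)$. Suppose that a possibly random monotone scheme for $G_k$ has size at most $2^k$, depth at most $t$, and error at most $\epsilon$ at $o$. Then*
$$
\epsilon\ \ge\ \frac1{64k}\cdot\frac{\gamma^{t+2}}{1-\gamma^{t+1}}.
$$
*Equivalently, (1) holds.*

**Proof.** Fix any $\eta>0$ with
$$
4\eta H\big(\gamma^{-(t+1)}-1\big)<\frac1{8k}. \tag{6}
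$$
Since $H(\gamma^{-(t+1)}-1)\ge1$, we have $\eta<1/4$. Put $d_0=0$ and $d_{l+1}=\lceil(d_l+4q\eta)/\gamma\rceil$. As $q\to\infty$, the ratio $d_l/q$ tends to $4\eta H(\gamma^{-l}-1)$. We may therefore fix $q$ so large that (3) holds.

Write a transition out of $(u,i,v)$ as $e=(u,i,v,j,w)$. It *follows* $\xi$ if $i=\sigma_u$ and $j=\sigma_v$. It follows $\zeta$ if $v=\tau_{ui}$ and $w=\tau_{vj}$. A transition $(o,j,w)$ follows $\xi$ if $j=\sigma_1$, and follows $\zeta$ if $w=\tau_{1j}$.

Define potentials by
$$
p_\xi(o)=p_\zeta(o)=0,\qquad p_\xi(u,i,v)=\frac{\phi_{uv}}{4q},\qquad p_\zeta(u,i,v)=\frac{\psi_{ui}}{4q}.
$$
For a transition $e$ from $x$ to $y$, let
$$
R_\xi(e):=\begin{cases}\frac12+\eta\,\mathbf 1\{x\ne o\}+p_\xi(x)-\gamma p_\xi(y),&e\text{ follows }\xi,\\0,&\text{otherwise,}\end{cases}
$$
$$
R_\zeta(e):=\begin{cases}\frac12+p_\zeta(x)-\gamma p_\zeta(y),&e\text{ follows }\zeta,\\1,&\text{otherwise.}\end{cases}
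$$
All these rewards lie in $[0,1]$.

Starting at $o$, the maximizer can make every transition follow $\xi$ by playing according to $\sigma$. Likewise, the minimizer can make every transition follow $\zeta$ by playing according to $\tau$. The potentials telescope, so
$$
V^*(o)\ge \frac H2+\gamma\eta H\ \text{ under }R_\xi,\qquad V^*(o)\le \frac H2\ \text{ under }R_\zeta. \tag{7}
$$

We verify (4). If $e$ fails to follow $\xi$ or fails to follow $\zeta$, then $R_\xi(e)\le R_\zeta(e)$ by definition. Suppose that $e$ follows both.

For $e=(u,i,v,j,w)$, use the set $\{u,v\}$. Here $v=s(u)$ and $w=s(v)$. Legality gives $(D(u),D(v))=(d_l,d_{l+1})$ for some $l\le t$, and hence
$$
R_\xi(e)-R_\zeta(e)=\eta+\frac{d_l-\gamma d_{l+1}}{4q}\le0.
$$
For $e=(o,j,w)$, use the set $\{1\}$. Legality gives $D(1)\ge0$, and so $R_\xi(e)-R_\zeta(e)=-\gamma D(1)/(4q)\le0$.

For a realization of the scheme, let $\Xi_0$ and $Z_0$ be the sets of $\xi$ and $\zeta$ on which its output is within $\epsilon$ of $V^*(o)$. The sum of their densities has expectation at least $4/3$. Some realization therefore makes both densities at least $1/3$. Theorem 6 and (7) now give
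$$
\frac H2+\gamma\eta H-\epsilon\ \le\ f_S(\xi)\ \le\ h_S(\zeta)\ \le\ \frac H2+\epsilon .
$$
Thus $\epsilon\ge\gamma\eta H/2$. Let $\eta$ increase to the limit allowed by (6). ∎

By Lemma 2 with $J=t+1$, rescaled VI has depth at most $3t+4$ and error at most $N\gamma^t/(1-\gamma^{t+1})$. This is $64kN/\gamma^2$ times the lower bound. The two bounds have the same shape both for $t\ll H$, where they decay like $H/t$, and for $t\gg H$, where they decay like $\gamma^t$.

Because size exceeds depth, we also obtain a bound on the total number of operations.

**Corollary 8.** *Let $k\ge4$ and $\gamma\ge1/2$. Every possibly random monotone scheme for $G_k$ with error at most 1 at $o$ has size at least*
$$
\min\Big\{2^k,\ \frac H{512k}\Big\}.
$$
*In particular, for large $k$ and $H\ge4^k$, its size is at least $2^k\ge2^{N^{1/6}}$.*

**Proof.** Suppose that the size is at most $S\le2^k$. Apply (1) with $t=S-1$ and $\epsilon=1$. The numerator is at least $1/(256k)$, and the denominator is at most $2/H$. ∎

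Taking $k=\lceil\log_2H\rceil$ for large $H$ gives a game with $O(\log^5H\,\log\log H)$ states that requires $\Omega(H/\log H)$ operations.

### 2.4. Example: value set iteration with sampled policies

The next statement applies to every reward-independent choice of the policy sets. The distribution may be tailored to the transitions and to $\gamma$, and all previously drawn policies may be retained.

**Corollary 9.** *There is an absolute constant $c$ such that the following holds for all large $k$ and all $\gamma\in(0,1)$. Suppose that VSI runs on $G_k$ for $J\ge1$ iterations with at most $M$ policies chosen independently of $R$, where $J+M\le2^{k/2}$. If $V_J(o)$ has error at most $\epsilon$, then*
$$
5J+c\ln k\ \ge\ \frac{\ln\big(1+\gamma/(64k\epsilon)\big)}{\ln(1/\gamma)}.
$$

**Proof.** By Lemma 1, the run is a monotone scheme of size $O(2^{k/2}N^4)$, which is at most $2^k$ for large $k$. Its depth is $5J+O(\log k)$. Apply Theorem 7. ∎

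The discount-free rate stated in Chang (2014, Theorem 4) concerns a different quantity: the probability that a fresh policy beats the values collected so far. That rate also needs correction. With $M$ samples in each of the rounds $0,\dots,j+1$, the stated bound is $(M+1)^{-(j+1)}$. Take one state, distinct action rewards and uniform sampling. As the number of actions grows, the probability tends by exchangeability to $1/(M(j+2)+1)$, which exceeds the stated bound for $j\ge2$.

### 2.5. Example: mean-payoff games

Theorem 6 also applies when the inputs are bits. Let $q=2^b$ with $b\ge1$. Draw $G_k$ as a graph in which the maximizer chooses $j$ and then the minimizer chooses $w$, along edges of weight zero.

After these choices, route each transition $e=(u,i,v,j,w)$ through its own chain of stages $0,\dots,b$. At stage $l$ the maximizer takes one of two *optional* edges, of weights $0$ and $2^l$. A final edge of weight $-q$ leads to $(v,j,w)$. Transitions out of $o$ have no chain and have weight zero.

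Each optional edge has a Boolean variable stating whether it is present. Let $\mathrm{Win}_{k,q}$ equal 1 exactly when the maximizer, starting at $o$, can ensure that the play is infinite and that the lower limit of its average weight is nonnegative. This function is monotone. The graph has $\nu=O(bk^8\log^2k)$ vertices and $O(\nu)$ variables, and its weights are fixed integers of absolute value at most $q$.

**Theorem 10.** *Let $k\ge4$. A nonrandom monotone scheme of size at most $2^k$ that computes $\mathrm{Win}_{k,q}$ has depth greater than $q/(8k)-1$. For $q=4^k$ and $k\ge6$, every such scheme of any depth, and in particular every circuit of AND and OR gates, needs size greater than $2^k$. For large $k$ this is at least $2^{\nu^{1/10}}$.*

**Proof.** Say that a chain *spells* an integer in $\{0,\dots,2q-1\}$ if exactly the edges of its binary expansion are present. Define two families of inputs.

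- For $\xi$, the chain of $e=(u,i,v,j,w)$ spells $q+\phi_{uv}-\phi_{vw}$ if $e$ follows $\xi$. Otherwise all its optional edges are absent.
- For $\zeta$, the chain spells $q+\psi_{ui}-\psi_{vj}-1$ if $e$ follows $\zeta$. Otherwise all its optional edges are present.

On the input for $\xi$, playing according to $\sigma$ keeps the play infinite and the partial sums bounded. Hence $\mathrm{Win}_{k,q}=1$. On the input for $\zeta$, playing according to $\tau$ makes each round after the first contribute $-1$ plus a telescoping term. Hence $\mathrm{Win}_{k,q}=0$.

Suppose that the depth $t$ satisfies $t+1\le q/(8k)$. Take $d_l=l$, so that (3) holds. For a variable in the chain of $e$, use the set $\{u,v\}$. Condition (4) is immediate unless $e$ follows both $\xi$ and $\zeta$. In that case legality gives $D(v)=D(u)+1$, that is,
$$
\phi_{uv}-\phi_{vw}=\psi_{ui}-\psi_{vj}-1.
$$
The two chains then spell the same integer, so (4) holds with equality. Theorem 6 with $\Xi_0=\Xi$ and $Z_0=Z$ yields $1\le0$, a contradiction.

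For $q=4^k$ and $k\ge6$, a scheme of size $S\le2^k$ would satisfy $S\ge t+1>4^k/(8k)\ge2^k$, which is impossible. Finally, $b=2k$ gives $\nu=O(k^9\log^2k)$. ∎

In the same encoding, parity games have monotone circuits of quasi-polynomial size, because they reduce to safety games by a product with a fixed automaton (Calude, Jain, Khoussainov, Li, & Stephan, 2017; Czerwiński et al., 2019). Theorem 10 therefore separates mean-payoff games from parity games for monotone computation.

The depth in Theorem 10 can be far larger than the number of variables. This phenomenon was established for other monotone functions by Göös, Maystre, Risse, and Sokolov (2025) and by de Rezende, Fleming, Janett, Nordström, and Pang (2025).

## 3. Concluding remark

For two-player games, the dependence of VI on $1/(1-\gamma)$ is shared by all reward-independent, order-preserving computations up to size $2^{N^{1/6}}$. A polynomial or quasi-polynomial algorithm must therefore use a step outside this class, such as subtracting computed values or branching on the rewards.

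Evaluating a greedy policy or a policy switching policy is such a step, and our bounds do not apply to it. Its effect is visible on the hard instances. Under $R_\xi$, a policy that maximizes the worst one-step reward plays $\sigma$ from $o$ and guarantees $H/2+\gamma\eta H$. Under $R_\zeta$, no policy guarantees more than $H/2$. One greedy choice followed by one evaluation thus separates the two families.

The exponents $1/6$ and $1/10$ have not been optimized, and we do not know whether size $2^{\Omega(N)}$ can be forced. For deterministic games and $\gamma\ge1/2$, Lemma 2 reaches an error equal to any fixed fraction of $H$ in $O(N)$ iterations. It would be interesting to know whether stochastic games require size $2^{N^c}$ even at that coarse accuracy.
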